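\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\vX}{\mathbf{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Op}{\widetilde O_p}
\newcommand{\dkonv}{\stackrel{d}{\rightarrow}}

\title{The Critical Window Exponent of the ANOVA-Type Test in the ARCH-$m(X)$ Model under Geometric Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zambom and Wang test a covariate in the ARCH-$m(X)$ model by an ANOVA on windows of $k_n$ neighbouring covariate values, and state a Normal null limit for $k_n=o(n^{1/5})$. We determine which windows $k_n\asymp n^a$, $0<a<1$, can be used. We assume a fixed spline space, a root-$n$ null fit, stationary geometrically $\beta$-mixing data without ties, a bounded error variance given the tested covariate, and squared returns with moment index $\kappa>2$. The statistic then has a centred Normal limit whenever
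\[
a>a^*(\kappa)=\max\{1/3,\ 4/\kappa-1\},
\]
even if the covariates respond to past returns. The exponent is sharp. For every finite $\kappa>2$ and every $a<a^*(\kappa)$, we construct a Gaussian ARCH(1)-$m(X)$ model in this class, with uniformly distributed and finitely dependent covariates, in which the statistic is not tight. When $\kappa\ge3$, the test in that model rejects a true null hypothesis with probability tending to one. Thus no power window in the original range is valid throughout the class. The case $a=a^*(\kappa)$ is left open.
\end{abstract}

\section{Introduction}

The ARCH-$m(X)$ model of \citet{ZW} adds an unknown function of covariates to the conditional variance of an ARCH process. To test one covariate, its values are sorted, each residual is grouped with its $k_n-1$ nearest neighbours in that order, and the groups are compared by a one-way ANOVA. The construction comes from regression with independent observations \citep{WAV,ZA}, and \citet{ZG} used it for volatility models. \citet{ZW} state that the statistic is asymptotically Normal when $k_n\to\infty$ and $k_n=o(n^{1/5})$, restricting only the marginal density of the covariate. They base a variable selection rule on the resulting $p$-values.

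Sorting has a special effect on a time series. Whether two residuals share a window depends on all the other covariate values, including later ones, and later values of a financial covariate may respond to those same residuals. Kernel specification tests for mixing data \citep{FL} do not meet this difficulty. Their weight for a pair depends on that pair alone, so the statistic is a martingale. Other sorted statistics have a general limit theory, for example the coefficient of \citet{Cha} as analysed by \citet{Kro}, but that analysis concerns independent pairs and adjacent ranks. We know of no earlier determination of the growing windows that are admissible for a dependent covariate.

This paper shows that, among power windows $k_n\asymp n^a$ with $0<a<1$, the restriction needed on $a$ is a lower bound. We keep the spline and root-$n$ conditions of \citet{ZW}. We also assume stationarity, geometric $\beta$-mixing, no ties, a bounded error variance given the tested covariate, and a moment index $\kappa>2$ for the squared returns. No joint densities are assumed. A centred Normal limit then holds for every $a>\max\{1/3,4/\kappa-1\}$.

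Two examples show that neither term of this maximum can be lowered. In the first, the covariate responds to past shocks, although each single shock is independent of the whole covariate path. In the second, the covariate is independent of the returns and the failure comes from volatility clustering. Both satisfy the conditions of Theorem~1 of \citet{ZW}, so that theorem does not hold as stated. Both use covariates whose successive values are occasionally very close, and neither concerns covariates that are independent over time.

The two rates have known relatives. The statistic is essentially a Bartlett-weighted sum of autocovariances of the sorted residuals, and the corner of the Bartlett kernel also produces the bandwidth $n^{1/3}$ in long-run variance estimation \citep{And}. The order $n^{2/\kappa}$ in the second example is that of sums of lagged products of a squared ARCH process \citep{DM}. Our variance bound adapts the inequality of \citet{ES} to mixing data, in the spirit of the coupling method of \citet{CCKR}. The main new steps are a bound on the bias caused by sorting, a comparison of rank windows with windows of fixed width, and the two constructions.

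Section~\ref{sec:test} defines the test and states the main results. Section~\ref{sec:select} treats variable selection, and Section~\ref{sec:ex} constructs the examples. The remaining proofs are in the appendix.

\section{Nonparametric Hypothesis Test}\label{sec:test}

\subsection{Methodology}

The model is
\begin{equation}\label{eq:model}
\epsilon_t=\sigma_tz_t,\qquad \sigma_t^2=\sum_{j=1}^p\alpha_j\epsilon_{t-j}^2+m(\vX_{t-1}),
\end{equation}
where $\vX_t\in[0,1]^d$, $\alpha_j\ge0$ and $m>0$. Let $\F_t=\sigma(\epsilon_u,\vX_u:u\le t)$. The shocks $z_t$ are i.i.d.\ with mean zero and variance one, and $z_t$ is independent of $\F_{t-1}$. The errors $v_t=\epsilon_t^2-\sigma_t^2$ are therefore martingale differences.

The hypothesis $H_0$ says that $m$ does not depend on its $\ell$th argument. If $m$ is a tensor-product spline, then under $H_0$
\[
\sigma_t^2=\nu^Tg_t,\qquad g_t=\big(\epsilon_{t-1}^2,\ldots,\epsilon_{t-p}^2,\mathcal B(\vX^{-\ell}_{t-1})^T\big)^T,
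\]
where $\mathcal B$ is the spline basis in the other covariates. An estimator $\hat\nu$ gives the residuals $\hat v_t=\epsilon_t^2-\hat\nu^Tg_t$.

We pair $\hat v_t$ with $X_{\ell,t-1}$, the value that would enter $\sigma_t^2$. Let $F$ be its distribution function, put $U_t=F(X_{\ell,t-1})$, and let $R_t$ be the rank of $U_t$ among $U_1,\ldots,U_n$. Note that $U_t$ is $\F_{t-1}$-measurable. For an odd integer $k=k_n$, the window $W_i$ consists of the observations with the $k$ ranks in $\{1,\ldots,n\}$ nearest to $i$. Write $\hat v_{i\cdot}$ for the mean residual in $W_i$, and $\hat v_{\cdot\cdot}$ for the average of these $n$ means. The statistic of \citet{ZW} and its normalization are
\[
T_n=\frac{k}{n-1}\sum_{i=1}^n(\hat v_{i\cdot}-\hat v_{\cdot\cdot})^2-\frac1{n(k-1)}\sum_{i=1}^n\sum_{s\in W_i}(\hat v_s-\hat v_{i\cdot})^2,
\qquad Z_n=\Big(\frac nk\Big)^{1/2}T_n .
\]
The $p$-value is $1-\Phi\{Z_n/(4\hat\tau^2/3)^{1/2}\}$. Here $\hat\tau=\{2(n-1)\}^{-1}\sum_{t=2}^n(\hat v_t-\hat v_{t-1})^2$, which we compute in time order.

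Put $w(j)=(1-|j|/k)_+$ and $w_{st}=w(R_s-R_t)$, and define
\[
Q(x,y)=\sum_{s\ne t}w_{st}x_sy_t,\qquad Q(x)=Q(x,x).
\]
We shall see that $Z_n$ is essentially $Q(v)/(nk)^{1/2}$. Two effects compete with the scale $(nk)^{1/2}$. A later covariate value that falls between $U_s$ and $U_t$ can lower $w_{st}$ by $1/k$, and such changes can add up to a bias of order nearly $n/k$. In addition, products $v_tv_{t+1}$ that share a window can add up to nearly $n^{2/\kappa}$. These orders equal $(nk)^{1/2}$ at $k=n^{1/3}$ and at $k=n^{4/\kappa-1}$, respectively.

\subsection{Asymptotic Results}

Throughout, $k_n\asymp n^a$ with $0<a<1$. We use the following conditions.
\begin{description}
\item[C1.] The function $m$ belongs to a fixed finite-dimensional tensor-product spline space.
\item[C2.] Under $H_0$, $\hat\nu-\nu=O_p(n^{-1/2})$.
\item[C3.] The covariate has a positive, twice continuously differentiable density on its compact support.
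\item[C4.] The variance $\tau=Ev_t^2$ is positive and finite.
\item[C5.] The process $(\epsilon_t,\vX_t)$ is strictly stationary and its $\beta$-mixing coefficients decay geometrically. There are no ties: $P(X_{\ell s}=X_{\ell t})=0$ for $s\ne t$.
\item[C6.] The function $\tau(u)=E(v_t^2\mid U_t=u)$ is bounded, and $\kappa=\sup\{r:E|\epsilon_t|^{2r}<\infty\}>2$.
\end{description}
Conditions C1--C4 are those of \citet{ZW}. We use C3 only to know that $U_t$ is uniform. Recall that $a^*(\kappa)=\max\{1/3,4/\kappa-1\}$.

\begin{theorem}\label{thm:clt}
Assume C1--C6 and $H_0$, and let $a>4/\kappa-1$. There are constants $b_n=O\{(n/k_n^3)^{1/2}\log^4n\}$ such that
\[
Z_n-b_n\dkonv N\Big(0,\ \frac43\int_0^1\tau(u)^2\,du\Big).
\]
In particular, if $a>a^*(\kappa)$, then $Z_n$ itself has this limit.
\end{theorem}

\begin{remark}
The limiting variance equals $4\tau^2/3$ exactly when $\tau(\cdot)$ is constant. In that case the $p$-value is asymptotically uniform for $a>a^*(\kappa)$. Otherwise the variance is larger and a different standardization is needed, as in heteroscedastic regression \citep{WAV}.
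\end{remark}

For the lower bounds, fix $\kappa\in(2,\infty)$ and a positive continuous spline $m_1$ on $[0,1]$. Let $z_t$ be standard Normal, and let $X_{1t}$ be i.i.d.\ uniform and independent of the shocks. Consider the stationary model
\begin{equation}\label{eq:base}
\epsilon_t=\sigma_tz_t,\qquad \sigma_t^2=\alpha\epsilon_{t-1}^2+m_1(X_{1,t-1}),\qquad \alpha=(E|z_t|^{2\kappa})^{-1/\kappa}.
\end{equation}
Its moment index is $\kappa$. As $\kappa$ varies, $\alpha$ covers $(0,3^{-1/2})$, the whole range of positive coefficients allowed by C4. We test an irrelevant second covariate $X_2$, using any null estimator that satisfies C2. Call $X_2$ \emph{admissible} if $\vX_t$ is a $6$-dependent sequence that is uniform on $[0,1]^2$, the assumptions of model \eqref{eq:model} and C1--C6 hold, and $\tau(\cdot)$ is constant.

\begin{theorem}\label{thm:feedback}
In model \eqref{eq:base} there is an admissible $X_2$ such that, for every $a<\min\{1/3,1-2/\kappa\}$ and every $\varepsilon>0$,
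\[
P\big(Z_n>n^{(1-3a)/2-\varepsilon}\big)\to1 .
\]
Moreover, each $z_t$ is independent of the whole path $(\vX_u)_{u\in\mathbb Z}$, and each $v_t$ has mean zero given that path.
\end{theorem}

\begin{theorem}\label{thm:tail}
In model \eqref{eq:base} with $\kappa<4$ there is an admissible $X_2$, independent of the process $(\epsilon_t,X_{1t})$, such that for every $a<4/\kappa-1$ and every $\varepsilon>0$,
\[
\liminf_{n\to\infty}P\big(Z_n>n^{2/\kappa-(1+a)/2-\varepsilon}\big)>0 .
\]
\end{theorem}

Theorem~\ref{thm:feedback} covers every $a<a^*(\kappa)$ when $\kappa\ge3$, and Theorem~\ref{thm:tail} does so when $\kappa<3$. Hence $a^*(\kappa)$ is the critical exponent for every finite $\kappa>2$. The proofs lose logarithmic factors and do not decide the case $a=a^*(\kappa)$.

\begin{remark}
In model \eqref{eq:base}, $a^*=1/3$ for $\alpha\le15^{-1/3}\approx0.405$. This includes the coefficients $0.3$ and $0.4$ in the ARCH(1) simulations of \citet{ZW}. At $\alpha=0.5$ the exponent is about $0.69$, and it tends to one as $\alpha\uparrow3^{-1/2}$. The range of valid exponents therefore closes exactly where C4 fails.
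\end{remark}

\section{Test-Based Variable Selection}\label{sec:select}

Let $d$ be fixed, let $I_0$ be the set of covariates on which $m$ depends, and let $\pi_\ell$ be the $p$-value of the $\ell$th covariate. The rule of \citet{ZW} applies the step-up procedure of \citet{BY} at a level $\delta_n$. It compares the $j$th smallest $p$-value with $j\delta_n/(d\sum_{i\le d}i^{-1})$ and returns the set $\hat I$ of rejected hypotheses. The same exponent decides whether this rule excludes the irrelevant covariates.

\begin{theorem}\label{thm:select}
\begin{enumerate}
\item[(a)] Suppose that C1--C6 hold for each $\ell\notin I_0$, that $a>a^*(\kappa)$, and that $\delta_n\to0$. Then $P(\hat I\subseteq I_0)\to1$.
\item[(b)] Let $2<\kappa<\infty$, $a<a^*(\kappa)$ and $\log(1/\delta_n)\le n^{o(1)}$. In model \eqref{eq:base} there is an admissible $X_2$ for which $\liminf_nP(\hat I\not\subseteq I_0)>0$. If $\kappa\ge3$, this probability tends to one.
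\end{enumerate}
\end{theorem}

\begin{proof}
For an irrelevant covariate, C2 gives $\sum_t(\hat v_t-v_t)^2=O_p(1)$. The ergodic theorem then gives $\hat\tau\to\tau$ in probability.

In (a), $Z_n=O_p(1)$ by Theorem~\ref{thm:clt}, so $P(\pi_\ell\le\delta_n)\to0$ for $\ell\notin I_0$. Every selected covariate has $\pi_\ell\le\delta_n$.

In (b), use Theorem~\ref{thm:feedback} if $\kappa\ge3$ and Theorem~\ref{thm:tail} otherwise. For some $c>0$, the event $\pi_2\le\exp(-n^c)$ has probability tending to one in the first case and bounded away from zero in the second. For large $n$ it implies $\pi_2\le\delta_n/3$, and then $X_2$ is selected.
\end{proof}

\section{Construction of the Examples}\label{sec:ex}

\subsection{The Return Process}

We use the following theorem of \citet{Kes} and \citet{Gol}. Let $(A_t,B_t)$ be i.i.d.\ positive pairs such that $\log A_t$ is nonlattice, $EA_t^\kappa=1$, $EA_t^\kappa\log^+A_t<\infty$ and $EB_t^\kappa<\infty$. Then $S_{t+1}=A_tS_t+B_t$ has a stationary solution, and $x^\kappa P(S_t>x)$ has a finite positive limit. Taking $A_t=\alpha z_t^2$ and $B_t=m_1(X_{1t})$ gives
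\begin{equation}\label{eq:kesten}
P(\sigma_t^2>x)\sim c\,x^{-\kappa},\qquad c>0 .
\end{equation}

The Markov chain $(\epsilon_t,X_{1t})$ has a positive continuous transition density. It satisfies the drift inequality $E(\epsilon_{t+1}^2\mid\epsilon_t,X_{1t})\le\alpha\epsilon_t^2+\max m_1$ with $\alpha<1$. It is therefore geometrically $\beta$-mixing \citep[Theorem 15.0.1]{MT}.

The null fit does not involve $X_2$, so C2 is a property of \eqref{eq:base} alone. It holds, for instance, for least squares of $\epsilon_t^2$ on $g_t$ with weights $(1+\epsilon_{t-1}^2)^{-2}$, whose score is a square-integrable martingale.

\subsection{The Irrelevant Covariate}

Take three i.i.d.\ sequences, independent of each other and of $(z_t,X_{1t})$. They are fair bits $\iota_t$, uniform variables $\Theta_t$ on $[0,1)$, and widths $\Lambda_t$ with
\[
P(\Lambda_t\le x)=\Big\{\frac{\log8}{\log(1/x)}\Big\}^3,\qquad 0<x\le1/8 .
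\]
Call $t$ a \emph{start} if $(\iota_t,\iota_{t-1},\iota_{t-2},\iota_{t-3})=(1,0,0,0)$. Distinct starts are at least four apart.

We also need two fair signs that are functions of a standard Normal variable $z$. Let $\psi(z)=1$ if $z^2$ exceeds its median, and $\psi(z)=-1$ otherwise. Next choose $0<s_1<s_2<\infty$ such that the event $\{s_1<z^2<s_2\}$ has probability $1/2$ and $z^2$ has conditional mean one on it. This is possible by continuity, on sliding an interval of probability $1/2$ from the lower half of the distribution to the upper half. Let $\phi(z)=-1$ on this event, and $\phi(z)=1$ otherwise. Then
\begin{equation}\label{eq:signs}
E\phi(z)=E\{z^2\phi(z)\}=0,\qquad c_1=E\{z^2\psi(z)\}>0,\qquad c_2=E\{z^4\phi(z)\}>0 .
\end{equation}
The last inequality holds because $c_2=E\{(z^2-s_1)(z^2-s_2)\phi(z)\}=E|(z^2-s_1)(z^2-s_2)|$.

Set $X_{2,t-1}=U_t$, where $U_t=\Theta_t$ apart from the following replacements, made modulo one at every start $t$.
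\begin{description}
\item[Example A (Theorem~\ref{thm:feedback}).] $U_{t+1}=\Theta_t+2\Lambda_t$ and $U_{t+3}=\Theta_t-\chi_t\Lambda_t$, where $\chi_t=\phi(z_t)\psi(z_{t+1})$.
\item[Example B (Theorem~\ref{thm:tail}).] $U_{t+1}=\Theta_t+2\Lambda_t$.
\end{description}
In Example A, the sign $\chi_t$ decides whether the third point separates the first two.

Both covariates are admissible. Each $U_t$ is a function of i.i.d.\ variables with indices in $[t-6,t]$, and it uses no shock later than $z_{t-2}$. Hence $\vX_t$ is $6$-dependent and $z_t$ is independent of $\F_{t-1}$. Because of the uniform shift, each single $U_t$ is uniform and independent of the entire process $(z_u,X_{1u})$. This gives C3 and $\tau(u)\equiv\tau$. Ties have probability zero. Finally, $U_t$ is a function of finitely many states of the above Markov chain and of an independent i.i.d.\ sequence, so C5 holds.

If residuals are instead paired with the contemporaneous covariate value, setting $X_{2t}=U_t$ gives the same statistic.

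\section{Appendix}

\subsection{Auxiliary Results}

Assume C1--C6 and $H_0$, and let $n$ be large. Put
\[
h=k/n,\qquad k_0=\lceil k^{3/4}\rceil,\qquad q=\lceil\log^2n\rceil .
\]
The letters $c$ and $C$ denote positive constants. We write $A\lesssim B$ for $A\le C(\log n)^CB$, and $\Op(B)$ for $O_p\{(\log n)^CB\}$. A quantity is \emph{negligible} if it is smaller than every fixed power of $n^{-1}$.

Let $Y_t=(U_t,v_t,g_t)$. A \emph{mark} is a real sequence $y_t=f_n(Y_t)$. It is \emph{regular} if
\[
E(y_t\mid\F_{t-1})=0,\qquad |y_t|\le n,\qquad E(y_t^2\mid U_t)\le C .
\]
For a regular mark we write $\mu=nEy_t^4$.

We refer to the following consequence of C5 as \emph{decoupling at time $t$}. Let $A$ be $\F_t$-measurable, let $B$ be a function of $(Y_u)_{u\ge t+q}$, and let $B^*$ be a copy of $B$ independent of the data. By the definition of $\beta$-mixing, the laws of $(A,B)$ and $(A,B^*)$ are at negligible total variation distance. By H\"older's inequality, $Ef(A,B)-Ef(A,B^*)$ is negligible whenever $f$ has $L^{1+c}$ norm at most $n^C$ under both laws. If $|f|\le n^C$, the two conditional expectations given $\F_t$ also differ negligibly in $L^1$. By iteration, the $Y_t$ with $t\le n$ in one residue class modulo $q$ can be replaced by i.i.d.\ variables at negligible cost.

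For a mark $y$ and intervals $J\subseteq I\subseteq[0,1]$, let $N(J)$ be the number of $t\le n$ with $U_t\in J$, and put
\[
\omega(I)=\sup_{J\subseteq I}\Big|\sum_{t\le n}y_t\one\{U_t\in J\}\Big|,\qquad V(I)=\sum_{t\le n}y_t^2\one\{U_t\in I\}.
\]

\begin{lemma}\label{lem:local}
Let $y$ be a mark with $E(y_t\mid U_t)=0$ and $E(y_t^2\mid U_t)\le C$, and let $|I|\ge1/n$.
\begin{enumerate}
\item[(a)] If $\|y_t\|_r\le C$ for some $r>2$, then $E\omega(I)^2\lesssim n|I|$.
\item[(b)] If $|y_t|\le n$, then $E\omega(I)^4+EV(I)^2\lesssim(n|I|)^2+nE(y_t^4\one\{U_t\in I\})$. The same bound holds for sums over any initial segment of the sample.
\item[(c)] Let $\Ev$ be the event that $\big|N(J)-n|J|\big|\le k_0$ for all intervals $J\subseteq[0,1]$ of length at most $10h$. Then $P(\Ev^c)$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
Split the sample into $q$ residue classes and treat each as i.i.d. For (a) and (b), symmetrize with independent signs, condition on the data, and order the terms by $U_t$. The inequalities of Doob and Khintchine give $E\omega(I)^{2j}\le CEV(I)^j$ within a class, for $j=1,2$. Within a class we also have $EV(I)\le Cn|I|$ and $EV(I)^2\le C(n|I|)^2+nE(y_t^4\one\{U_t\in I\})$. Adding the classes costs a power of $q$.

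For (c), take an interval of length at most $11h$ with endpoints in $n^{-1}\mathbb Z$. By Bernstein's inequality, its count in one class deviates from the mean by more than $k_0/(2q)$ with probability at most $2\exp(-ck^{1/2}/q^2)$. Take a union bound, and place a general interval between two such intervals.
\end{proof}

Divide $[0,1]$ into $\lfloor n/k\rfloor$ equal \emph{coarse cells}, and also into $\lfloor n/k_0\rfloor$ equal \emph{fine cells}. For a coarse cell $I$, let $I^+$ be its union with up to two neighbours on each side. On $\Ev$, any $k$ consecutive order statistics span a length of at most $2h$. If one of them lies in $I$, then all lie in $I^+$.

The next lemma bounds the bias caused by sorting.

\begin{lemma}\label{lem:bias}
Let $x$ and $y$ be marks that are martingale differences for $(\F_t)$ and are bounded in $L^r$ for some $r>2$. Up to a negligible term,
\[
|EQ(x,y)|\le Cq^2\,\frac nk\,\|x_t\|_2\|y_t\|_2 .
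\]
\end{lemma}

\begin{proof}
By symmetry it suffices to treat the terms $x_sy_tw(\rho)$ with $s<t$, where
\[
\rho=|R_s-R_t|=1+\#\{u\le n:\ U_u\text{ lies strictly between }U_s\text{ and }U_t\}.
\]
Let $B$ be the number of these $u$ in $(t,t+q]$. The variable $x_sw(\rho-B)$ depends only on $\F_{t-1}$ and on $(U_u)_{u>t+q}$. Decoupling at time $t$ shows that $E\{x_sy_tw(\rho-B)\}$ is negligible. Since $|w(\rho)-w(\rho-B)|\le q/k$, the at most $nq$ pairs with $t-s\le q$ satisfy the stated bound.

For $t-s>q$, let $A$ be the number of the counted $u$ in $(s,s+q]$. The same argument shows that $E\{x_sy_tw(\rho-A-B)\}$ is negligible. The variable $y_tw(\rho-A)$ depends only on $\F_{s-1}$ and on $(Y_u)_{u>s+q}$. Decoupling at time $s$ shows that $E\{x_sy_tw(\rho-A)\}$ is negligible too. We may therefore replace $w(\rho)$ by
\[
w(\rho)-w(\rho-A)-w(\rho-B)+w(\rho-A-B).
\]
All four arguments are positive, and $w$ is affine on $[0,k]$ and on $[k,\infty)$. This expression thus vanishes unless $k<\rho<k+2q$, and its absolute value is at most $2q/k$. Every observation has at most $4q$ partners at such a rank distance. By the Cauchy--Schwarz inequality, the sum over these pairs is at most $(8q^2/k)(\sum x_t^2)^{1/2}(\sum y_t^2)^{1/2}$ in absolute value. Taking expectations finishes the proof.
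\end{proof}

We compare $Q$ with the quadratic form whose windows have fixed width,
\[
Q^\circ(y)=\sum_{s\ne t}K(U_s-U_t)y_sy_t,\qquad K(x)=(1-|x|/h)_+ .
\]

\begin{lemma}\label{lem:compare}
For a regular mark $y$,
\[
\Var\{Q(y)-Q^\circ(y)\}\lesssim\{(nk+\mu)(nk_0+\mu)\}^{1/2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a jackknife bound.} Put $f=Q(y)-Q^\circ(y)$ and $B_t=[t,t+q]\cap[1,n]$. Let $f_t$ be the same statistic after the observations in $B_t$ are deleted. Ranks are recomputed, while $k$ and $h$ are unchanged. Write
\[
\Pi_t=E(\,\cdot\mid Y_1,\ldots,Y_t)-E(\,\cdot\mid Y_1,\ldots,Y_{t-1}),
\]
so that $\Var f=\sum_t\|\Pi_tf\|_2^2$. By decoupling, $E(f_t\mid Y_1,\ldots,Y_t)$ differs negligibly from a function of $Y_1,\ldots,Y_{t-1}$. All variables here are bounded by a power of $n$, so $\|\Pi_tf_t\|_2$ is negligible. Up to a negligible term, therefore,
\begin{equation}\label{eq:jack}
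\Var f\le2E\Big\{\one_{\Ev}\sum_t(f-f_t)^2\Big\}.
\end{equation}

\emph{Step 2: deleting one point.} Work on $\Ev$ and delete the points of $B_t$ one at a time. Consider the deletion of $s$, at the location $u=U_s$ in the coarse cell $I=I(s)$. Let $y_{[1]},y_{[2]},\ldots$ be the marks of the remaining points to its right, in order. Let $y_{[-1]},y_{[-2]},\ldots$ be those to its left, and pad both sequences with zeros. Put $P_\pm(x)=\sum_{1\le i\le x}y_{[\pm i]}$, and let $S(x)$ be the sum of the remaining marks within distance $x/n$ of $u$.

The deletion raises the weight of the pair $(i,-j)$ by $1/k$ if $i+j\le k$. The other weights among the remaining points are unchanged. The statistic thus decreases by $2y_sD-2G$, where
\[
D=\frac1k\int_0^k\{P_+(x)+P_-(x)-S(x)\}\,dx,\qquad G=\frac1k\sum_{i=1}^{k-1}y_{[i]}P_-(k-i).
\]
On $\Ev$, every point in these sums lies in $I^+$. Let $\omega_I$ be the maximum of $\omega$ over the fine cells that meet $I^+$, and put
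\[
V_I=V(I^+),\qquad \eta_t=\sum_{j\in B_t}|y_j|,\qquad \lambda=\omega_I+\eta_t .
\]
A run of at most $2k_0$ consecutive remaining points in $I^+$ spans an interval with at most $3k_0$ sample points. That interval has length at most $4k_0/n$ and meets at most five fine cells. Hence the marks of such a run sum to at most $5\lambda$ in absolute value.

For $x\le k$, compare the first $\lfloor x\rfloor$ remaining points to the right of $u$ with the remaining points in $(u,u+x/n]$. These two sets differ by a run of at most $2k_0$ points. This is also true when $u+x/n>1$, since the second set then consists of all points to the right and has at most $x+k_0$ elements. The left side is the same. Therefore $|D|\le10\lambda$.

To bound $G$, split $1,\ldots,k-1$ into at most $2k/k_0$ groups of at most $k_0$ consecutive indices. Within a group, $P_-(k-i)$ varies by at most $5\lambda$. Also $|P_-(k-i)|\le10\lambda k/k_0$. Replacing $P_-(k-i)$ by its first value in each group gives
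\[
|G|\le C\lambda^2\frac{k}{k_0^2}+\frac{5\lambda}k\sum_{i=1}^{k-1}|y_{[i]}|\le Ck^{-1/2}\big(\lambda^2+\lambda V_I^{1/2}\big).
\]
The squared change in this step is thus at most $C\lambda^2\{y_s^2+(\lambda^2+V_I)/k\}$.

\emph{Step 3: summation.} Each $s$ belongs to at most $q+1$ sets $B_t$, and each coarse cell contains $O(k)$ points. Using $y_s^2\le\eta_t^2$ and $\eta_t^2V_I/k\le\eta_t^4+V_I^2/k^2$, we obtain on $\Ev$
\[
\sum_t(f-f_t)^2\lesssim\sum_I\big(\omega_I^2V_I+\omega_I^4+V_I^2/k\big)+\sum_t\eta_t^4 .
\]
Each fine cell meets a bounded number of the sets $I^+$. Lemma~\ref{lem:local}(b) therefore gives $\sum_IE\omega_I^4\lesssim nk_0+\mu$ and $\sum_IEV_I^2\lesssim nk+\mu$. Also $\sum_tE\eta_t^4\lesssim\mu$. The lemma follows from \eqref{eq:jack} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:fixed}
For a regular mark $y$, we have $EQ^\circ(y)=0$ and $EQ^\circ(y)^2\lesssim nk+\mu$. If also $\mu\le Cn^{1-c}k$ and $\|y_t-v_t\|_2\to0$, then
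\[
(nk)^{-1/2}Q^\circ(y)\dkonv N\Big(0,\ \frac43\int_0^1\tau(u)^2du\Big).
\]
\end{lemma}

\begin{proof}
Put $\tau_n(u)=E(y_t^2\mid U_t=u)$. For any deterministic kernel with $|\Gamma(u,u')|\le C\one\{|u-u'|\le2h\}$ and any $j\le n$, we claim that
\begin{equation}\label{eq:kernel}
E\Big\{\sum_{s<t\le j}\Gamma(U_s,U_t)y_sy_t\Big\}^2\lesssim nk+\mu .
\end{equation}
The parts with $t-s\le q$ and with $t-s>q$ are both martingales in $t$. The first has second moment at most $Cq^2\mu$. By decoupling, an increment of the second has second moment negligibly different from
\[
\int_0^1\tau_n(u)\sum_{s<t-q}E\{\Gamma(U_s,u)^2y_s^2\}\,du\le Ck .
\]
This proves \eqref{eq:kernel} and the first two assertions.

Under the additional assumptions, the pairs with $t-s\le q$ contribute $o_p\{(nk)^{1/2}\}$ to $Q^\circ(y)$. It remains to treat $\sum_t\xi_t$, where
\[
\xi_t=2(nk)^{-1/2}y_tH_t(U_t),\qquad H_t(u)=\sum_{s<t-q}K(U_s-u)y_s .
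\]
Since $H_t(u)$ is an average of sums over subintervals of $[u-h,u+h]$, Lemma~\ref{lem:local}(b) gives $EH_t(u)^4\lesssim k^2+\mu$. Decoupling yields, up to a negligible term,
\[
\sum_tE\xi_t^4\lesssim\mu(k^2+\mu)/(nk)^2\lesssim n^{-c}.
\]
In particular $E\max_t\xi_t^2\to0$. By the martingale central limit theorem \citep[Theorem 3.2]{HH}, it now suffices that $\sum_t\xi_t^2$ converges in probability to the stated variance.

The variables $\xi_t^2-E(\xi_t^2\mid\F_{t-q-1})$ are uncorrelated at lags greater than $q$. Their sum has variance at most $(2q+1)\sum_tE\xi_t^4\to0$. By decoupling, $E(\xi_t^2\mid\F_{t-q-1})$ differs negligibly in $L^1$ from
\[
\frac4{nk}\int_0^1H_t^2\tau_n=\frac4{n^2}\sum_{s,s'<t-q}\Gamma(U_s,U_{s'})y_sy_{s'},
\qquad \Gamma(x,x')=\frac1h\int_0^1K(x-u)K(x'-u)\tau_n(u)\,du .
\]
By \eqref{eq:kernel}, the off-diagonal part of the double sum is $o(n)$ in $L^2$, uniformly in $t$. The diagonal part has variance $\lesssim\mu+1$, which is $o(n^2)$. Its mean is $(t-q-1)_+\int\Gamma(x,x)\tau_n(x)\,dx$.

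The functions $\tau_n$ are bounded and converge to $\tau(\cdot)$ in $L^1$, hence in $L^2$. The kernel $K^2/h$ has integral $2/3$ and shrinking support. The last integral therefore tends to $\frac23\int\tau(u)^2du$. Summing over $t$ gives the required limit.
\end{proof}

We now truncate the errors. Fix $r$ with $2<r<\min(\kappa,4)$, put $M=n^{1/r}$, and define
\begin{equation}\label{eq:trunc}
y_t=v_t\one\{|v_t|\le M\}+\zeta_t,\qquad \zeta_t=E(v_t\one\{|v_t|>M\}\mid\F_{t-1}).
\end{equation}
The correction $\zeta_t$ is a function of $\sigma_t^2$, and $y_t$ is the conditionally centred truncation of $v_t$. Thus $y$ is a regular mark, with $\|y_t\|_r\le C$, $\mu\le CM^4$ and $\|y_t-v_t\|_2\le CM^{1-r/2}$.

\begin{lemma}\label{lem:expand}
Let $y$ be given by \eqref{eq:trunc}, and let $\Delta_n=\{(nk+M^4)(nk_0+M^4)\}^{1/4}$. For every $a\in(0,1)$,
\[
Q(v)=Q^\circ(y)+EQ(y)+\Op(\Delta_n),\qquad |EQ(v)-EQ(y)|\lesssim\frac nkM^{1-r/2}.
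\]
In particular $Q(v)=o_p(n)$.
\end{lemma}

\begin{proof}
With probability tending to one, $\max_t|v_t|\le M$. On this event $Q(v)=Q(y)-2Q(y,\zeta)+Q(\zeta)$. We have $E\sum_t|\zeta_t|\le CnM^{1-r}=CM$, so $Q(\zeta)=O_p(M^2)$. On $\Ev$, Lemma~\ref{lem:local}(b) gives
\[
\max_t\Big|\sum_{s\ne t}w_{st}y_s\Big|\le2\Big\{\sum_I\omega(I^+)^4\Big\}^{1/4}=\Op\{(nk+M^4)^{1/4}\}.
\]
Hence $Q(v)-Q(y)=\Op(\Delta_n)$, and Lemma~\ref{lem:compare} gives the expansion.

The second assertion is Lemma~\ref{lem:bias} applied to $Q(v-y,v+y)$. Finally, by Lemmas~\ref{lem:bias} and~\ref{lem:fixed}, the expansion is $\Op\{(nk)^{1/2}+M^2+n/k\}=o_p(n)$.
\end{proof}

\begin{lemma}\label{lem:reduce}
For every $a\in(0,1)$,
\[
Z_n=\frac k{k-1}\,\frac{Q(v)}{(nk)^{1/2}}+o_p(1).
\]
\end{lemma}

\begin{proof}
Let $\mathcal D$ range over the sets of $k$ consecutive integers, and put $x(\mathcal D)=\sum_{t:R_t\in\mathcal D}x_t$. The form
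\[
\langle x,x'\rangle=\sum_{s,t}w_{st}x_sx'_t=\frac1k\sum_{\mathcal D}x(\mathcal D)x'(\mathcal D)
\]
is positive semidefinite, and $\langle x,x\rangle=Q(x)+\sum_tx_t^2\le k\sum_tx_t^2$.

\emph{Edges and grand mean.} Put $A=k^{-1}\sum_i(\sum_{s\in W_i}\hat v_s)^2$ and $B=k^{-1}\sum_i\sum_{s\in W_i}\hat v_s^2$. Expanding the squares gives
\[
nT_n=\frac k{k-1}(A-B)+\frac A{n-1}-\frac{n^2k}{n-1}\hat v_{\cdot\cdot}^2 .
\]
Counted with multiplicity, the windows $W_i$ and the nonempty sets $\{t:R_t\in\mathcal D\}$ differ in $O(k)$ members. Each of these is a run among the $k$ lowest or the $k$ highest ranks. On $\Ev$, such runs lie in $[0,2h]$ or in $[1-2h,1]$.

By C2, $\sum_t(\hat v_t-v_t)^2=O_p(1)$. Together with Lemma~\ref{lem:local}(a) and C6, this shows that the residuals in these runs have sums $\Op(k^{1/2})$ and sums of squares $O_p(k)$, uniformly over the runs. Consequently
\[
A=\langle\hat v,\hat v\rangle+\Op(k),\qquad B=\sum_t\hat v_t^2+O_p(k),\qquad n\hat v_{\cdot\cdot}=\sum_t\hat v_t+\Op(k^{1/2})=O_p(n^{1/2}).
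\]
In particular $A=O_p(nk)$. Hence $nT_n=\frac k{k-1}Q(\hat v)+\Op(k)$, and this remainder is $o_p\{(nk)^{1/2}\}$.

\emph{Estimation.} We have $\sum_t(\hat v_t^2-v_t^2)=O_p(n^{1/2})$ and $\langle\hat v-v,\hat v-v\rangle=O_p(k)$. By C2, it remains to show that $\langle v,g\rangle=o_p(nk^{1/2})$, where $g_t$ now denotes one coordinate of the regressor.

Fix $\varepsilon>0$. Truncate $g_t$ at a constant level, subtract the conditional mean given $U_t$, and approximate that mean by a step function $\theta$. This gives
\[
g_t=\theta(U_t)+g'_t+g''_t,
\]
where $g'$ is a bounded mark with $E(g'_t\mid U_t)=0$, and $E(g''_t)^2\le\varepsilon$.

By Lemma~\ref{lem:expand}, $\langle v,v\rangle=O_p(n)$. Also $E\langle g'',g''\rangle\le nk\varepsilon$. On $\Ev$, Lemma~\ref{lem:local}(a) for the mark $g'$ gives $\langle g',g'\rangle\le C\sum_I\omega(I^+)^2=\Op(n)$. The Cauchy--Schwarz inequality now shows that
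\[
(nk^{1/2})^{-1}|\langle v,g'+g''\rangle|\le o_p(1)+\varepsilon^{1/2}O_p(1),
\]
where the last factor is tight uniformly in $\varepsilon$.

Finally, $\langle v,\theta(U)\rangle=\sum_sv_s\Psi(R_s)$. Here $\Psi$ is the convolution of $w$ with the values of $\theta$ at the order statistics, extended by zero. Its total variation is $O(k)$. Summation by parts and Lemma~\ref{lem:local}(a) on $[0,1]$ give $\langle v,\theta(U)\rangle=\Op(kn^{1/2})=o_p(nk^{1/2})$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}

Since $a>\max\{0,4/\kappa-1\}$, we can choose $r$ in \eqref{eq:trunc} with $4/r<1+a$. Then $M^4\le Cn^{1-c}k$ and $\Delta_n\le Cn^{-c}(nk)^{1/2}$ for some $c>0$. Put
\[
b_n=\frac k{k-1}\,\frac{EQ(y)}{(nk)^{1/2}} .
\]
Lemmas~\ref{lem:fixed}, \ref{lem:expand} and~\ref{lem:reduce} give the limit of $Z_n-b_n$. Lemma~\ref{lem:bias} gives $b_n=O\{q^2(n/k^3)^{1/2}\}$, which tends to zero when $a>1/3$. \qed

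\subsection{Proof of Theorem \ref{thm:feedback}}

Take Example A. Let $\G$ be generated by the sequences $\iota$, $\Theta$, $\Lambda$ and $X_1$, and by the signs $\chi_t$ at the starts. The whole covariate path is $\G$-measurable. Given $\G$, the pairs $(z_t,z_{t+1})$ at the starts and the remaining single shocks are mutually independent. Since $\phi$ and $\psi$ are fair signs, each individual shock is still standard Normal. Each $z_t$ is therefore independent of $\G$.

Put $\G_t=\G\vee\sigma(z_u:u\le t)$. If $t-1$ is not a start, then $z_t$ is standard Normal given $\G_{t-1}$, and $E(v_t\mid\G_{t-1})=0$. If $t$ is a start, then $\psi(z_{t+1})=\chi_t\phi(z_t)$, so
\[
E(v_{t+1}\mid\G_t)=c_1\chi_t\phi(z_t)\{\alpha\sigma_t^2z_t^2+m_1(X_{1t})\}.
\]
Averaging over $z_t$ and using \eqref{eq:signs}, we find at every start
\[
E(v_{t+1}\mid\G_{t-1})=0,\qquad E(v_tv_{t+1}\mid\G_{t-1})=\alpha c_1c_2\chi_t\sigma_t^4 .
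\]
It follows that $E(v_t\mid\G)=0$ for all $t$. It also follows that $E(v_sv_t\mid\G)=0$ for $s<t$, unless $s$ is a start and $t=s+1$. The weights are $\G$-measurable, so
\[
EQ(v)=2\alpha c_1c_2\sum_{t<n}E\big(\one\{t\text{ is a start}\}\,\sigma_t^4\chi_tw_{t,t+1}\big).
\]

At a start, $\chi_t$ is a fair sign, independent of $\sigma_t$ and of the other generators of $\G$. It affects no covariate value except $U_{t+3}$. Let $w_t^\pm$ be the value of $w_{t,t+1}$ when $\chi_t$ is set to $\pm1$. Then
\[
EQ(v)=\alpha c_1c_2\sum_{t\le n-3}E\big\{\one\{t\text{ is a start}\}\,\sigma_t^4(w_t^+-w_t^-)\big\}.
\]
If $\Theta_t+2\Lambda_t\ge1$, then $|U_t-U_{t+1}|\ge3/4$ and both weights vanish on $\Ev$. This case contributes a negligible amount, by H\"older's inequality. Otherwise $U_{t+3}$ lies between $U_t$ and $U_{t+1}$ exactly when $\chi_t=-1$. Hence $w_t^+\ge w_t^-$, and the difference is $1/k$ if no other point lies between $U_t$ and $U_{t+1}$.

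Given the sequence $\iota$, each point outside the triple is uniform and independent of $(\Theta_t,\Lambda_t)$. On the event $\{\Theta_t\le1/2,\ \Lambda_t\le1/(4n)\}$, a union bound shows that the difference is $1/k$ with conditional probability at least $1/2$. Since $\sigma_t^2\ge\min m_1>0$, we conclude that
\begin{equation}\label{eq:mean}
EQ(v)\ge\frac{cn}{k\log^3n}.
\end{equation}

Now let $a<\min\{1/3,1-2/\kappa\}$, and choose $r$ in \eqref{eq:trunc} with $2/r<1-a$. By Lemmas~\ref{lem:fixed} and~\ref{lem:expand},
\[
Q(v)-EQ(v)=\Op\Big\{(nk)^{1/2}+M^2+\frac nkM^{1-r/2}\Big\}=O_p(n^{1-c}/k).
\]
Thus $Q(v)/EQ(v)\to1$ in probability. By \eqref{eq:mean} and Lemma~\ref{lem:reduce}, $Z_n\ge c(n/k^3)^{1/2}/\log^3n$ with probability tending to one. \qed

\subsection{Proof of Theorem \ref{thm:tail}}

Take Example B, and let $\mathcal U$ be generated by the sequences $\iota$, $\Theta$ and $\Lambda$. The weights are $\mathcal U$-measurable, and the errors are independent of $\mathcal U$. Put $x_n=(n/\log^3n)^{1/\kappa}$ and write $Q(v)=Q_1+Q_2$, where
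\[
Q_1=2\sum_{t<n,\ t\text{ a start}}w_{t,t+1}v_tv_{t+1}.
\]

\emph{Step 1: $Q_2=o_p(x_n^2)$.} Let $M=n^{1/r}$ with $2<r<\kappa$, and put $\tilde v_t=v_t\one\{\sigma_t^2\le M\}$. These are martingale differences with $nE\tilde v_t^4\le CM^4$. With probability tending to one, they equal $v_t$ for all $t\le n$. Replace $v$ by $\tilde v$ in $Q_2$, and split the sum into the pairs with $t-s\le q$ and those with $t-s>q$. Given $\mathcal U$, each part is a martingale in $t$.

For a pair included in $Q_2$, the variables $U_s$ and $U_t$ are independent and uniform given the sequence $\iota$. A fixed pair is therefore included with a nonzero weight with probability at most $4h+P(\Ev^c)$. Hence the first part has second moment $\lesssim hM^4$. For the second part, fix the weights and decouple. Since $\sum_sw_{st}^2\le k$, each increment has second moment at most $Ck$. Thus
\[
Q_2=\Op\{(nk+hM^4)^{1/2}\}.
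\]
We have $1+a<4/\kappa$ by assumption, and $a-1+4/r<4/\kappa$ when $r$ is close to $\kappa$. This proves the claim.

\emph{Step 2: the weights in $Q_1$.} On $\Ev$, a start with $w_{t,t+1}>0$ has $\Lambda_t\le h$. Call a start \emph{good} if $\Lambda_t\le h/8$ and $\Theta_t\le1/2$. On $\Ev$, a good start has $w_{t,t+1}\ge1/2$.

The number of starts with $\Lambda_t\le h$ and the number of good starts are sums of finitely dependent indicators. Both have means of order $n/\log^3n=x_n^\kappa$. The expected number of pairs of good starts within distance $2q$ is $O(nq/\log^6n)=o(x_n^\kappa)$. By the inequalities of Chebyshev and Markov, there is an event in $\mathcal U$, of probability tending to one, on which
\begin{enumerate}
\item[(i)] at most $Cx_n^\kappa$ weights in $Q_1$ are nonzero;
\item[(ii)] at least $cx_n^\kappa$ starts, pairwise more than $2q$ apart, have weight at least $1/2$.
\end{enumerate}
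In the next step we condition on $\mathcal U$ and work on this event. All constants are uniform.

\emph{Step 3: $Q_1$ is large with positive probability.} Fix $1<\gamma<\gamma'<\kappa/2$, and note that $\gamma'<2$. Since $m_1$ is bounded above and below,
\[
|v_tv_{t+1}|\le C\sigma_t^4(1+z_t^2)^2(1+z_{t+1}^2).
\]
Split $Q_1$ into two martingales according to whether $\sigma_t^2\le x_n$. By (i) and \eqref{eq:kesten}, the first has second moment at most
\[
Cx_n^\kappa E(\sigma_t^8\one\{\sigma_t^2\le x_n\})\le Cx_n^4 .
\]
By Burkholder's inequality, the second has absolute moment of order $\gamma'$ at most
\[
Cx_n^\kappa E(\sigma_t^{4\gamma'}\one\{\sigma_t^2>x_n\})\le Cx_n^{2\gamma'}.
\]
Hence $\|Q_1\|_{\gamma'}\le Cx_n^2$.

At the starts in (ii), consider the events $\{\sigma_t^2>x_n,\ z_t^2>2,\ z_{t+1}^2>2\}$. Each has probability at least $cx_n^{-\kappa}$, and by decoupling they are independent up to a negligible error. With probability at least $c$, one of them occurs. The martingale $Q_1$ then has an increment of at least $2\alpha x_n^2$. Doob's maximal inequality gives $\|Q_1\|_\gamma\ge cx_n^2$.

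Interpolating the $L^\gamma$ norm between $L^1$ and $L^{\gamma'}$ yields $E|Q_1|\ge cx_n^2$. Since $EQ_1=0$, we have $EQ_1^+\ge2c'x_n^2$ for some $c'>0$. H\"older's inequality now gives
\[
c'x_n^2\le E(Q_1\one\{Q_1>c'x_n^2\})\le Cx_n^2\,P(Q_1>c'x_n^2)^{1-1/\gamma'} .
\]
Thus $P(Q_1>c'x_n^2)$ is bounded away from zero.

Remove the conditioning, and apply Step 1 and Lemma~\ref{lem:reduce}. With probability bounded away from zero,
\[
Z_n\ge c\,x_n^2(nk)^{-1/2}=n^{2/\kappa-(1+a)/2-o(1)} .
\]
This proves the theorem. \qed

\end{document}
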